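\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}{Example}
\numberwithin{equation}{section}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathscr{H}}

\begin{document}

\title[A short proof for a random source problem]{A short proof of well-posedness, uniqueness, and instability for a time-fractional random source problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper gives a short proof of the theorems of Feng, Yao, Li, and Wang on the multi-term time-fractional diffusion-wave equation with a spatial fractional Brownian source. The well-posedness of the direct problem and the instability of the inverse problem follow from a single estimate, which is obtained from a Gamma integral and an integration by parts. The uniqueness for the inverse problem follows from the nondifferentiability of the noise. All Hurst indices are treated at once, no integral representation of the noise is needed, and the decay rates are improved. Examples show that the original well-posedness statement requires two corrections near the wave equation. It is proved here for every choice of parameters for which it is true.
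\end{abstract}

\maketitle

\section{Introduction}

Equations with several fractional time derivatives describe diffusion and wave propagation in media with more than one memory scale. When the forcing is random, a natural question is how much of it can be recovered from the statistics of the solution at the boundary. We consider the model
\begin{equation}\label{eq:main}
\left\{
\begin{aligned}
&\sum_{k=1}^{n}\partial_t^{\alpha_k}u-\partial_{xx}u=f(t)\dot B^H(x), && (x,t)\in D\times\R_+,\\
&u(x,0)=0, && x\in D,\\
&\partial_tu(x,0)=0, && x\in D,\quad\text{if }\alpha_n>1,\\
&\partial_xu(0,t)=0,\quad u(1,t)=0, && t\in\R_+.
\end{aligned}
\right.
\end{equation}
Here $D=(0,1)$, the Caputo derivatives have orders $0<\alpha_1<\dots<\alpha_n\le2$ with $\alpha_1<2$, the function $f$ is deterministic, and $B^H$ is a fractional Brownian motion (fBm) with Hurst index $H\in(0,1)$. We write
\begin{equation}\label{eq:gamma}
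\alpha=\alpha_n,\qquad \beta=\max\{\alpha_k:\alpha_k<2\},\qquad
\gamma=\alpha H+\min\Big\{\beta,\,2\beta-\frac\alpha2\Big\}\in(-1,4).
\end{equation}

The direct problem asks for $u$ when $f$ is known. The inverse problem asks for the Fourier modulus $|\hat f|$ when the variance of $\hat u(0,\omega)$ is known. This variance equals $R(\omega)|\hat f(\omega)|^2$, with a factor $R$ that does not depend on $f$.

Inverse source problems for fractional equations with temporal noise were studied in \cite{NHZ,FLW,ND,LLZ}. For spatial white noise and a single order in $(0,1)$, Gong, Li, Wang, and Xu \cite{GLWX} passed to the frequency domain and used an explicit Green function. Feng, Yao, Li, and Wang \cite{FYLW} extended this approach to \eqref{eq:main}. Their Theorem 3.7, Lemma 4.1, and Theorem 4.2 state, respectively:
\begin{enumerate}
\item[(A)] For $f\in\HH^2(\R_+)$ there is a unique solution, and
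\begin{equation}\label{eq:A}
\mathbb E\|u\|^2_{\HH^2(\R_+;L^2(D))}\le C\|f\|^2_{\HH^2(\R_+)}.
\end{equation}
\item[(B)] $R(\omega)>0$ for all $\omega\in\R$.
\item[(C)] If $H\ge\frac12$, then $R(\omega)\le C|\omega|^{-\beta}$ for $|\omega|>1$. If $H<\frac12$ and $\alpha<2$, then $R(\omega)\to0$ as $|\omega|\to\infty$.
\end{enumerate}
Their proof, the only one we know of, estimates the Green function and its derivative in $L^2$. It then derives an isometry from the harmonizable representation of fBm, which for $H<\frac12$ involves an approximation in a fractional Sobolev space. The cases $H<\frac12$, $H=\frac12$, and $H>\frac12$ are separated in the isometry, in the estimate behind (A), and again in (C).

We keep the frequency domain formulation and the Green function of \cite{GLWX,FYLW} and replace the rest. The Green function is a sum of exponentials, so it is enough to bound the integral of one exponential against the noise. Lemma \ref{lm:exp} does this directly from the covariance, for all $H$, by comparison with a stationary Ornstein--Uhlenbeck process whose rate is shifted by one. The resulting estimate \eqref{eq:key} gives both (A) and (C). Statement (B) holds because $R(\omega)=0$ would make $B^H$ differentiable. No lemma of \cite{GLWX,FYLW} is used. We quote the Paley--Wiener theorem only to check that the solution vanishes for negative times, a point that is taken for granted in those papers.

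The fractional Ornstein--Uhlenbeck process, and its construction by integration by parts, are taken from Cheridito, Kawaguchi, and Maejima \cite{CKM}. Its variance for a complex rate, which we rederive in \eqref{eq:var}, is computed for $H>\frac12$ by Chen, Hu, and Wang \cite[Lemma 3.1]{CHW}; see \cite{AACZ} for the complex process with $H<\frac12$. A related whole-line bound for the wave resolvent, in spectral form, appears in \cite{WXZ}.

Statements (B) and (C) are proved in full, and (C) is strengthened to $R(\omega)\le C|\omega|^{-\gamma}$. Statement (A) is made in \cite{FYLW} for all parameters, with $C$ depending only on $H$, and in that form it is false. It fails when $\alpha=2$ and $\beta+H<\frac12$, and for $n=1$ the best constant blows up as $\alpha\to2$. We prove (A) for all other parameters, with a constant that may depend on the orders. In the exceptional range we prove it for slightly smoother $f$.

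The paper is organized as follows. Section \ref{sec:2} contains the estimate for exponentials and fixes the notation for transforms. Sections \ref{sec:3} and \ref{sec:4} treat the direct and the inverse problem. Section \ref{sec:5}, which is not needed for the proofs, gives the counterexamples and shows that the decay rate is exact when $\alpha<2$. Section \ref{sec:6} concludes.

\section{Preliminaries}\label{sec:2}

This section collects what we need about the noise and the time derivative. We denote by $\|\cdot\|$ the norm of the complex space $L^2(\Omega)$. Integrals and derivatives of random functions are taken in this space. Complex powers are principal values, and $C$ denotes positive constants that depend only on $H$ and the orders.

\subsection{Fractional Brownian motion}

The fBm $B=B^H$ is the centered Gaussian process on $\R$ with
\begin{equation}\label{eq:cov}
\mathbb E[B(x)B(y)]=\tfrac12\left(|x|^{2H}+|y|^{2H}-|x-y|^{2H}\right).
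\end{equation}
Thus $B(0)=0$ and $\|B(x)-B(y)\|=|x-y|^H$. The processes $B(x+\cdot)-B(x)$ and $B(-\,\cdot)$ also have the covariance \eqref{eq:cov}. For a continuous, piecewise $C^1$ function $\phi$, the Wiener integral is
\begin{equation}\label{eq:int}
\int_b^c\phi\dd B=\big[\phi B\big]_b^c-\int_b^c\phi'B\dd y.
\end{equation}
This is the mean square limit of the integrals of the mollifications of $\phi\mathbf 1_{[b,c]}$, so it agrees with the integral in \cite{FYLW}.

\begin{lemma}\label{lm:exp}
Let $\Re z\ge0$ and $0\le c-b\le1$. If $\phi(y)=\ee^{-z(y-b)}$ or $\phi(y)=\ee^{-z(c-y)}$, then
\[
\Big\|\int_b^c\phi\dd B\Big\|^2\le9\,\frac{|1+z|^{1-2H}}{1+\Re z}.
\]
\end{lemma}

\begin{proof}
By reflection, we may take $\phi(y)=\ee^{-z(y-b)}$. For $\Re\lambda>0$, let
\[
Y(x)=\lambda\int_0^\infty\ee^{-\lambda t}\big(B(x+t)-B(x)\big)\dd t,\qquad
K=\int_0^\infty\ee^{-\lambda t}t^{2H}\dd t=\frac{\Gamma(1+2H)}{\lambda^{1+2H}}.
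\]
Against the weight $\ee^{-\lambda t-\bar\lambda\tau}$ on $\R_+^2$, the functions $t^{2H}$ and $(t-\tau)_+^{2H}$ have integrals $K/\bar\lambda$ and $K/(\lambda+\bar\lambda)$. Exchanging $t$ and $\tau$ in these functions conjugates the integrals. Hence \eqref{eq:cov} gives, for every $x$,
\begin{equation}\label{eq:var}
\|Y(x)\|^2=|\lambda|^2\,\Re\Big[\frac K{\bar\lambda}-\frac K{\lambda+\bar\lambda}\Big]
=\frac{\Gamma(1+2H)\,\Re[\lambda^{1-2H}]}{2\Re\lambda}\le\frac{|\lambda|^{1-2H}}{\Re\lambda}.
\end{equation}
The function $B(x)+Y(x)=\lambda\int_x^\infty\ee^{-\lambda(y-x)}B(y)\dd y$ has derivative $\lambda Y(x)$. Choose $\lambda=1+z$. Then $(\phi(B+Y))'=\phi'B+\phi Y$, and therefore
\[
\int_b^c\phi\dd B=\int_b^c\phi Y\dd y-\phi(c)Y(c)+\phi(b)Y(b).
\]
Since $|\phi|\le1$, each of the three terms has norm at most $\|Y(0)\|$.
\end{proof}

\subsection{Caputo fractional derivative}

Let $X$ be a Hilbert space. Functions $v\in L^2(\R_+;X)$ are extended by zero, and
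\[
\tilde v(p)=\int_0^\infty\ee^{-pt}v(t)\dd t\quad(\Re p>0),\qquad
\hat v(\omega)=\int_0^\infty\ee^{-\ii\omega t}v(t)\dd t
\]
are their Laplace and Fourier transforms. By Plancherel's theorem, $\tilde v(\epsilon+\ii\,\cdot)\to\hat v$ in $L^2$ as $\epsilon\downarrow0$. As in \cite[Section 3.1 and Lemma 3.6]{FYLW}, the space $\HH^r(\R_+;X)$ is defined through the zero extension, by the norm
\[
\|v\|_{\HH^r(\R_+;X)}^2=\int_\R(1+\omega^2)^r\|\hat v(\omega)\|_X^2\dd\omega.
\]
In particular, the elements of $\HH^2(\R_+;X)$ satisfy $v(0)=v'(0)=0$.

For noninteger $\nu$ and $m=\lceil\nu\rceil$, the Caputo derivative $\partial_t^\nu v$ is the convolution of $v^{(m)}$ with $t^{m-\nu-1}/\Gamma(m-\nu)$. For integer $\nu=m$ it is $v^{(m)}$. If $v,\dots,v^{(m)}$ are square integrable and $v,\dots,v^{(m-1)}$ vanish at $0$, its Laplace transform is thus $p^\nu\tilde v(p)$.

The Paley--Wiener theorem \cite[Section 1.8]{ABHN} states that the Laplace transforms of the elements of $L^2(\R_+;X)$ are exactly the holomorphic functions $F:\{\Re p>0\}\to X$ with $\sup_{\epsilon>0}\int_\R\|F(\epsilon+\ii\omega)\|_X^2\dd\omega<\infty$.

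\section{The direct problem}\label{sec:3}

In this section, we transform \eqref{eq:main} in time, estimate the transformed solution by Lemma \ref{lm:exp}, and transform back.

\subsection{The problem in the frequency domain}

Let $\langle v,\phi\rangle=\int_Dv\phi\dd x$ and $\mathcal D=\{\phi\in C^2(\overline D):\phi'(0)=\phi(1)=0\}$. A \emph{solution} of \eqref{eq:main} is a function with $u,\partial_tu,\partial_t^2u\in L^2(\R_+;L^2(\Omega\times D))$ that satisfies the initial conditions and, for every $\phi\in\mathcal D$ and almost every $t>0$,
\[
\sum_{k=1}^n\partial_t^{\alpha_k}\langle u,\phi\rangle-\langle u,\phi''\rangle=f(t)\int_D\phi\dd B.
\]
Since the Laplace transform is injective, this equation is equivalent to
\begin{equation}\label{eq:freq}
\langle\tilde u(\cdot,p),s\phi-\phi''\rangle=\tilde f(p)\int_D\phi\dd B\quad(\Re p>0),\qquad s=s(p):=\sum_{k=1}^np^{\alpha_k}.
\end{equation}
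On the closed half-plane $\Pi=\{\Re p\ge0\}$, we set $z=\sqrt{s(p)}$ and $a=\Re z$. Note that $|z|\sim|p|^{\alpha/2}$ as $|p|\to\infty$.

\begin{lemma}\label{lm:s}
If $p\in\Pi\setminus\{0\}$, then $s\notin(-\infty,0]$, and so $a>0$. For large $|p|$, we have $a\ge C^{-1}|p|^{\beta-\alpha/2}$.
\end{lemma}

\begin{proof}
By conjugation, assume $\theta=\arg p\in[0,\frac\pi2]$. If $\theta\le\frac\pi4$, then every $p^{\alpha_k}$ has nonnegative real part and $\Re[p^\beta]>0$. Thus $\Re s>0$ and $a\ge|z|/\sqrt2$, which suffices because $\beta\le\alpha$. If $\theta\ge\frac\pi4$, we use that every $p^{\alpha_k}$ has nonnegative imaginary part and that $0<\beta<2$:
\[
2a|z|\ge\Im s\ge|p|^\beta\sin(\beta\theta)\ge C^{-1}|p|^\beta.\qedhere
\]
\end{proof}

\subsection{The Green function}

By Lemma \ref{lm:s}, $z$ is continuous on $\Pi$ and holomorphic in its interior, and $\cosh z\ne0$. Variation of constants shows that $\phi\mapsto s\phi-\phi''$ is a bijection from $\mathcal D$ onto $C(\overline D)$. Its inverse has the symmetric kernel
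\begin{equation}\label{eq:G}
\begin{aligned}
G(x,y)&=\frac{\cosh(z\min\{x,y\})\,\sinh(z(1-\max\{x,y\}))}{z\cosh z}\\
&=\frac{\ee^{-z|x-y|}+\ee^{-z(x+y)}-\ee^{-z(2-x-y)}-\ee^{-z(2-|x-y|)}}{2z(1+\ee^{-2z})},
\end{aligned}
\end{equation}
with the limit $1-\max\{x,y\}$ at $z=0$. For $p=\ii\omega$, this is the kernel $-G_\omega$ of \cite{FYLW}. Define
\begin{equation}\label{eq:U}
U(x,p)=\int_DG(x,y)\dd B(y)=-\int_D\partial_yG(x,y)B(y)\dd y.
\end{equation}
On each of the triangles $y<x$ and $y>x$, the function $\cosh z\cdot\partial_yG$ is a product of hyperbolic functions, entire in $(x,y,z)$. Hence $U:\overline D\times\Pi\to L^2(\Omega)$ is continuous, and it is holomorphic in $p$ for $\Re p>0$.

\begin{lemma}\label{lm:key}
For all $x\in\overline D$ and $p\in\Pi$,
\begin{equation}\label{eq:key}
\|U(x,p)\|^2\le C(1+|p|)^{-\gamma}.
\end{equation}
\end{lemma}

\begin{proof}
By continuity, only large $|p|$ need be considered. On $[0,x]$ and on $[x,1]$, each exponential in the numerator of \eqref{eq:G} has the form $\ee^{-z\ell(y)}$, where $\ell\ge0$ is affine with slope $\pm1$. It is therefore one of the functions of Lemma \ref{lm:exp} times a constant of modulus at most one. We add the eight integrals and use $|1+\ee^{-2z}|\ge1-\ee^{-2a}\ge a/(1+a)$ to get
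\[
\|U(x,p)\|^2\le C\,\frac{(1+a)^2}{|z|^2a^2}\cdot\frac{|1+z|^{1-2H}}{1+a}
\le C|z|^{-1-2H}\Big(\frac1a+\frac1{a^2}\Big).
\]
By Lemma \ref{lm:s}, the right side is at most $C|p|^{-\alpha H}\big(|p|^{-\beta}+|p|^{\alpha/2-2\beta}\big)$.
\end{proof}

\subsection{The well-posedness}

By \eqref{eq:gamma}, we have $\gamma=\alpha(1+H)$ if $\alpha<2$, and $\gamma=2H+\min\{\beta,2\beta-1\}$ if $\alpha=2$. Thus $\gamma\ge0$ unless $\alpha=2$ and $\beta+H<\frac12$.

\begin{theorem}\label{th:direct}
For every $f\in\HH^{2-\gamma/2}(\R_+)$, problem \eqref{eq:main} has a unique solution. It is given by
\begin{equation}\label{eq:mild}
\hat u(x,\omega)=\hat f(\omega)U(x,\ii\omega),
\end{equation}
it is continuous in $x\in\overline D$ with values in $L^2(\Omega;\HH^2(\R_+))$, and
\begin{equation}\label{eq:est}
\mathbb E\|u\|^2_{\HH^2(\R_+;L^2(D))}\le\max_{x\in\overline D}\mathbb E\|u(x,\cdot)\|^2_{\HH^2(\R_+)}\le C\|f\|^2_{\HH^{2-\gamma/2}(\R_+)}.
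\end{equation}
In particular, {\rm(A)} holds whenever $\alpha<2$ or $\beta+H\ge\frac12$.
\end{theorem}

\begin{proof}
Let $\phi\in\mathcal D$ and $\psi=s\phi-\phi''$, so that $\phi(y)=\int_DG(x,y)\psi(x)\dd x$. By \eqref{eq:int}, \eqref{eq:U}, and Fubini's theorem, $\int_D\phi\dd B=\langle U(\cdot,p),\psi\rangle$. Since $\psi$ ranges over $C(\overline D)$, equation \eqref{eq:freq} is equivalent to $\tilde u=\tilde fU$. This proves uniqueness.

For existence, fix $x$. If $\gamma\ge0$, then $U$ is bounded by \eqref{eq:key}. If $\gamma<0$, then $U/(1+p)$ is bounded and $(1+p)\tilde f$ is the Laplace transform of $f+f'\in L^2(\R_+)$. In both cases, the Paley--Wiener theorem provides $u(x,\cdot)\in L^2(\R_+;L^2(\Omega))$ with Laplace transform $\tilde fU(x,\cdot)$. Letting $\Re p\downarrow0$ gives \eqref{eq:mild}, and then \eqref{eq:key} yields
\[
\mathbb E\|u(x,\cdot)\|^2_{\HH^2(\R_+)}=\int_\R(1+\omega^2)^2|\hat f(\omega)|^2\|U(x,\ii\omega)\|^2\dd\omega
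\le C\|f\|^2_{\HH^{2-\gamma/2}(\R_+)}.
\]
Continuity in $x$ follows by dominated convergence, and integration in $x$ gives \eqref{eq:est}. Membership in $\HH^2$ implies the initial conditions. As $\tilde u=\tilde fU$, the function $u$ is a solution.
\end{proof}

Formula \eqref{eq:mild} shows that $u$ is the mild solution of \cite[(3.13)]{FYLW}.

\section{The inverse problem}\label{sec:4}

We now turn to the recovery of $|\hat f|$. By \eqref{eq:mild}, the random variable $\hat u(0,\omega)$ is centered, and its variance is
\[
\mathbb V[\hat u(0,\omega)]=R(\omega)|\hat f(\omega)|^2,\qquad R(\omega)=\|U(0,\ii\omega)\|^2.
\]
With $z=\sqrt{s(\ii\omega)}$, formula \eqref{eq:U} reads
\begin{equation}\label{eq:k}
U(0,\ii\omega)=\int_0^1g(y)B(y)\dd y,\qquad g(y)=\frac{\cosh(z(1-y))}{\cosh z}.
\end{equation}

\subsection{Uniqueness}

The data determine $|\hat f|$ as soon as one may divide by $R$.

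\begin{lemma}\label{lm:unique}
For every $\omega\in\R$, we have $R(\omega)>0$.
\end{lemma}

\begin{proof}
The number $\kappa=\int_0^1g\dd y$ equals $1$ if $z=0$ and $\tanh(z)/z$ if $\Re z>0$, so $\kappa\ne0$. Suppose that $R(\omega)=0$. Since $B(x+\cdot)-B(x)$ has the same covariance as $B$, we get $\int_0^1g(y)(B(x+y)-B(x))\dd y=0$ for every $x$. In other words,
\[
\kappa B(x)=\int_x^{x+1}g(y-x)B(y)\dd y.
\]
The right side is differentiable in $x$, because $g$ is smooth and $B$ is continuous. The left side is not, because $\|B(x)-B(0)\|=|x|^H$ with $H<1$.
\end{proof}

\subsection{Instability}

Division by $R$ amplifies errors in the data wherever $R$ is small. The next theorem contains (C).

\begin{theorem}\label{th:inst}
For all parameters and all $\omega\in\R$,
\[
R(\omega)\le C(1+|\omega|)^{-\gamma}.
\]
In particular, $R(\omega)\le C|\omega|^{-\beta}$ for $|\omega|>1$ whenever $H\ge\frac12$ or $\alpha<2$.
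\end{theorem}

\begin{proof}
Take $x=0$ and $p=\ii\omega$ in \eqref{eq:key}. If $H\ge\frac12$, then $\gamma\ge\min\{\beta+\frac\alpha2,2\beta\}>\beta$. If $\alpha<2$, then $\gamma=\beta(1+H)>\beta$.
\end{proof}

The case $\alpha=2$, $H<\frac12$ was left open in \cite{FYLW}. There the theorem gives $R(\omega)\to0$ provided that $\beta+H>\frac12$.

\section{Examples}\label{sec:5}

This section shows that the restrictions in Theorem \ref{th:direct} come from the problem and not from the method. For $\mu=(j-\frac12)\pi$ with $j=1,2,\dots$, let $\phi_\mu(x)=\cos(\mu x)\in\mathcal D$ and
\[
\xi_\mu=\int_D\phi_\mu\dd B=\mu\int_0^1\sin(\mu y)B(y)\dd y.
\]
We have $\mu\int_0^1\sin(\mu y)\dd y=1$ and $\int_0^{1-t}\sin(\mu(y+t))\sin(\mu y)\dd y=\frac{1-t}2\cos(\mu t)$. Thus \eqref{eq:cov} and an integration by parts give
\begin{equation}\label{eq:xi}
\begin{aligned}
\|\xi_\mu\|^2&=\mu\int_0^1t^{2H}\sin(\mu t)\dd t-\frac{\mu^2}2\int_0^1t^{2H}(1-t)\cos(\mu t)\dd t\\
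&=\mu\int_0^1\Big(Ht^{2H-1}+\big(\tfrac12-H\big)t^{2H}\Big)\sin(\mu t)\dd t.
\end{aligned}
\end{equation}
The last integrand is positive for $\mu=\frac\pi2$, so $\xi_{\pi/2}\ne0$. By \eqref{eq:freq}, every solution satisfies
\begin{equation}\label{eq:mode}
\langle\tilde u(\cdot,p),\phi_\mu\rangle=\frac{\tilde f(p)\,\xi_\mu}{s(p)+\mu^2}.
\end{equation}

Suppose that (A) holds with a constant $C_0$. Complex sources are allowed, since their real and imaginary parts can be treated separately. Take $f(t)=\ee^{\ii\mu t}\chi(t/T)$ with $0\ne\chi\in C_0^\infty(0,\infty)$. As $T\to\infty$, the measures $(1+\omega^2)^2|\hat f(\omega)|^2\dd\omega$, normalized to have mass one, concentrate at $\omega=\mu$. Since $\|\phi_\mu\|_{L^2(D)}\le1$, the boundary values of \eqref{eq:mode} and the estimate \eqref{eq:A} yield
\begin{equation}\label{eq:nec}
\|\xi_\mu\|^2\le C_0\,|s(\ii\mu)+\mu^2|^2.
\end{equation}

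\begin{example}\label{ex:1}
If $\alpha=2$ and $\beta+H<\frac12$, then \eqref{eq:main} has no solution for some $f\in\HH^2(\R_+)$.
\end{example}

Otherwise, the map $f\mapsto u$ would be defined on all of $\HH^2(\R_+)$. Its graph is closed because $\tilde u=\tilde fU$, so \eqref{eq:A} would hold with some $C_0$. We have $|s(\ii\mu)+\mu^2|\le n\mu^\beta$. On the other hand, $|\mu\int_0^1t^{2H}\sin(\mu t)\dd t|\le1$ by an integration by parts, and $\int_0^\infty r^{2H-1}\sin r\dd r=\Gamma(2H)\sin(\pi H)$. Hence \eqref{eq:xi} gives
\[
\|\xi_\mu\|^2\sim H\Gamma(2H)\sin(\pi H)\,\mu^{1-2H},\qquad\mu\to\infty.
\]
This contradicts \eqref{eq:nec}, since $1-2H>2\beta$.

\begin{example}\label{ex:2}
For $n=1$ and any fixed $H$, the best constant in \eqref{eq:A} tends to infinity as $\alpha\uparrow2$.
\end{example}

This follows from \eqref{eq:nec} with $\mu=\frac\pi2$, because $(\ii\mu)^\alpha+\mu^2\to0$. The step of \cite{FYLW} that fails in Examples \ref{ex:1} and \ref{ex:2} is the uniform bound for the function $h$ in its formula (3.5). That function also depends on $\arg s$, and the bound degenerates as $\arg s\to\pm\pi$.

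Away from the wave equation, the constant is uniform. If $\alpha\le\alpha_*<2$, then $z$ lies in the sector $|\arg z|\le\pi\alpha_*/4$, on which $1+\ee^{-2z}$ has no zero and tends to $1$ at infinity. By \eqref{eq:U}, $\|U\|\le\sup|\partial_yG|\le2/|1+\ee^{-2z}|$. So \eqref{eq:A} holds with a constant depending on $\alpha_*$ alone.

\begin{example}\label{ex:3}
For $n=1$, $\alpha\le\frac12$, and $f(t)=t\ee^{-t}$, there is no solution. Thus the definition of $\HH^2(\R_+)$ by zero extension cannot be relaxed in {\rm(A)} to the single condition $f(0)=0$.
\end{example}

Indeed, let $v=\langle u,\phi_{\pi/2}\rangle$. By \eqref{eq:mode}, the Laplace transform of $v''$ would be $(1+o(1))p^{-\alpha}\xi_{\pi/2}-v'(0)$ as $|p|\to\infty$. This is not square integrable on vertical lines.

\begin{example}\label{ex:4}
If $\alpha<2$, then the exponent in Theorem \ref{th:inst} is exact:
\[
R(\omega)\sim\frac{\Gamma(1+2H)\cos\big((1-2H)\pi\alpha/4\big)}{2\cos(\pi\alpha/4)}\,|\omega|^{-\alpha(1+H)},\qquad|\omega|\to\infty.
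\]
\end{example}

Here $z\sim|\omega|^{\alpha/2}\ee^{\pm\ii\pi\alpha/4}$, and $g(y)=\ee^{-zy}+O(\ee^{-a})$ uniformly on $[0,1]$. By \eqref{eq:k}, $U(0,\ii\omega)$ differs from $\int_0^\infty\ee^{-zy}B(y)\dd y$ by $O(\ee^{-a})$ in $L^2(\Omega)$. The claim follows from \eqref{eq:var} with $\lambda=z$.

\section{Conclusion}\label{sec:6}

The direct and inverse source problems for \eqref{eq:main} are governed by two properties of the noise: the size of its integral against an exponential, and its lack of differentiability. Both are read off from the covariance, so the proofs apply to every centered real process satisfying \eqref{eq:cov}, Gaussian or not. The well-posedness statement (A) holds exactly when $\alpha<2$ or $\beta+H\ge\frac12$. For $\alpha<2$, the degree of ill-posedness of the inverse problem is $\alpha(1+H)$. The argument relies on the exponential form of the Green function, and it does not address variable coefficients or higher dimensions.

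\end{document}
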